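# On Local Robustness of $\ell_1$-Regularization Methods for Spectral Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Karlsson and Ning used a transportation distance to bound the error of basis pursuit denoising for $L$ spectral lines at noise level $\epsilon$. Their bound and its successors are of order at least $\sqrt L\,\epsilon$, and they allow all of this error to fall on a single line.

We combine the transportation costs of the resolution cells in an $\ell_p$ norm and prove the optimal bound $CL^{1/p-1/2}\epsilon$. Let $\Delta$ be the separation of the lines and $\gamma$ the mesh of the grid, both measured in cells. The bound holds for some $p>1$ whenever $\Delta>2.52$ and $\gamma<1$. If $\gamma<1/2$ and $\Delta$ exceeds a constant depending on $\gamma$, it holds for $p=2$, where $L$ disappears. The underlying $\ell_p$ estimate has the threshold $p(\gamma+2/\Delta)=1$, which we show to be asymptotically sharp for large $\Delta$. For white noise and the continuous dictionary, the factor $L$ in the known error bound for an individual line is reduced to $L^{(2+o(1))/\Delta}$.

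**Index Terms**—Spectral estimation, super-resolution, local error bounds, optimal transport, conjugate functions.

## I. INTRODUCTION

Suppose that we observe $N$ noisy samples of a sum of $L\ge1$ sinusoids,
$$y=Ax_{\rm true}+w,\qquad x_{\rm true}=\sum_{\lambda\in\Lambda}x_\lambda\delta_\lambda,\qquad |\Lambda|=L. \tag{1}$$
Here $Ax=\int a(\theta)\,dx(\theta)$ and $a(\theta)=N^{-1/2}(1,e^{i\theta},\dots,e^{i(N-1)\theta})^T$. The frequencies $\Lambda$ belong to a known closed subset $\Omega$ of the circle, such as a finite grid or the whole circle.

Neighbouring atoms $a(\theta)$ are almost parallel, so $x_{\rm true}$ cannot be recovered stably coefficient by coefficient. Karlsson and Ning [1] therefore measured the error of $\ell_1$ regularization by a total transportation cost. We ask how this cost is distributed over the spectrum. In particular, must the guarantee for one line deteriorate when many other lines are present?

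Section II reviews the known bounds, and Section III explains why their proofs cannot answer this question. Section IV introduces a localized transportation distance. Section V contains the worst case bounds and shows that their hypotheses are close to necessary. Section VI treats white noise. The longer proofs are in the Appendix.

Our notation is as follows. For a measure $x$, $|x|$ is its variation and $\|x\|_1$ its total variation norm. Put $n=N-1$ and use the coordinate $t=n\theta/2\pi$, so that the circle consists of $n$ *cells* $I_j=[j,j+1)$. For a positive measure $m$, let
$$\|m\|_{(p)}=\Big(\sum_{j=0}^{n-1}m(I_j)^p\Big)^{1/p}.$$
The set $\Lambda$ has *separation* $\Delta\le n$ if its points are at least $\Delta$ apart. The set $\Omega$ has *mesh* $\gamma$ if every $t$ is within $\gamma/2$ of $\Omega$. A uniform grid of $K$ points has mesh $n/K$, and the circle has mesh $0$.

Sets and positive measures are extended $n$-periodically to $\mathbb R$, and all $L^p$ and $\ell_p$ norms are taken over one period. The *lift* of a complex measure $x$ is its periodic extension multiplied by $e^{i\pi t}$. Its frequencies lie in $\pi+(2\pi/n)\mathbb Z$. Those in $[-\pi,\pi]$ form its *low-pass part*, which is
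$$(N/n)\,e^{i\pi t}a(\theta)^*Ax,\quad\text{with $L^2$ norm }\sqrt{N/n}\,\|Ax\|_2. \tag{2}$$
We write $f^\#(z)=\overline{f(\bar z)}$. The positive constants $C,c$ may change from line to line. They never depend on $N$, $L$, the amplitudes or the noise.

## II. METHODS BASED ON $\ell_1$ REGULARIZATION

Basis pursuit denoising selects, among the measures on $\Omega$,
$$x_{\rm est}\in\arg\min\|x\|_1\quad\text{subject to}\quad\|y-Ax\|_2\le\epsilon. \tag{3}$$
For a matrix with a sufficiently small restricted isometry constant, and $\|w\|_2\le\epsilon$, one has [2, Ch. 6]
$$\|x_{\rm est}-x_{\rm true}\|_p\le CL^{1/p-1/2}\epsilon,\qquad1\le p\le2. \tag{4}$$
For coherent dictionaries, the following is a substitute for the case $p=1$. The distance $\tilde T$ is recalled in Section IV.

**Theorem 1 ([1, Theorem 6]):** If $\|w\|_2\le\epsilon$, then
$$\tilde T(x_{\rm est},x_{\rm true})\le6\big(\epsilon\sqrt{L(1+\mu_\Lambda)}+\mu_\Lambda\|x_{\rm true}\|_1\big),$$
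where $\mu_\Lambda=\max_{\theta\in\Omega}\big(\sum_{\lambda}|a(\lambda)^*a(\theta)|-\max_\lambda|a(\lambda)^*a(\theta)|\big)$.

The dual certificates of Candès and Fernandez-Granda [3] lead to bounds without the second term [4], [5], [6]. The result closest to ours is that of Poon, Keriven and Peyré [7] for the penalized form of (3). It bounds a partial transportation cost, and also the amplitude error of each line, by a multiple of $\sqrt L\,\epsilon$. For white noise of variance $\varsigma^2/N$, Tang, Bhaskar and Recht [8, Theorem 2] bound the error of each line by $CL\varsigma\sqrt{\log N/N}$. Sharper conclusions are known when the noise is small compared with the weakest line [9], [10]. We make no assumption on the amplitudes.

We shall use the following certificate.

**Theorem 2 ([11, Proposition 2.3 and its construction in Section 4]):** Let $f_c\ge10^3$, and let the points $t_j\in\mathbb R/\mathbb Z$ be at least $1.26/f_c$ apart. There is a linear map $v\mapsto f_v$ into the trigonometric polynomials of degree $f_c$ such that $f_v(t_j)=v_j$, and $\|f_v\|_\infty\le1$ whenever all $|v_j|=1$.

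The map is linear because $f_v$ is a combination of translates of a fixed kernel and its derivative, with coefficients determined by the interpolation equations.

## III. MOTIVATING EXAMPLE

The proof of Theorem 1 uses only two properties of the estimate,
$$\|x_{\rm est}\|_1\le\|x_{\rm true}\|_1,\qquad\|A(x_{\rm est}-x_{\rm true})\|_2\le2\epsilon. \tag{5}$$
The usual certificate arguments start from (5) or from a penalized version of it.

Let $\Omega$ be the circle, and let $x_{\rm true}$ consist of $L$ well separated unit lines. Reduce every amplitude by $c\epsilon/\sqrt L$. Use the saved mass to create two extremely close lines of opposite sign, far from $\Lambda$. The resulting measure satisfies (5), yet it has spurious mass $c\sqrt L\,\epsilon$ in one cell. Hence (5) cannot give a better bound for a single cell than for the whole circle.

A solution of (3) has a further property. It is *minimal*: no measure on $\Omega$ with the same image under $A$ has smaller norm. Put $\nu=|x_{\rm est}|$. By the Hahn–Banach theorem, minimality gives a vector $v$ such that $q(t)=e^{i\pi t}a(\theta)^*v$ satisfies
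$$|q|\le1\text{ on }\Omega,\qquad |q|=1\text{ on }\operatorname{supp}\nu,\qquad\text{the lift of }x_{\rm est}\text{ is }q\nu. \tag{6}$$
The frequencies of $q$ lie in $[-\pi,\pi]$.

Throughout the paper, $h$ is the lift of $x_{\rm est}-x_{\rm true}$, $g$ is the low-pass part of $h$, and
$$\sigma=\operatorname{Re}(\bar qh),\qquad\beta=\pi^{-1}\operatorname{Re}(\bar q'h). \tag{7}$$
Off $\Lambda$ we have $\sigma=\nu$, so $\sigma$ records the misplaced mass. When $\Omega$ is the circle, $|q|$ is maximal on $\operatorname{supp}\nu$, so $\beta$ is carried by $\Lambda$. Our main observation is that, after smoothing, $\sigma$ and $\beta$ are conjugate functions up to controlled errors. This brings the $L^p$ theory of the Hilbert transform to bear on (3).

## IV. TRANSPORTATION DISTANCE

As in [1], moving a unit mass from $\theta$ to $\theta'$ costs $\kappa(\theta,\theta')=1-|a(\theta)^*a(\theta')|$, and creating or deleting a unit mass costs $1$. A plan is a positive measure $M$ on $\Omega\times\Omega$, with marginals $M_0,M_1$. We record where its cost is incurred, charging half of each transport to either end:
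$$\mathcal C_M=\tfrac12(\kappa M)_0+\tfrac12(\kappa M)_1+\big||x_{\rm est}|-M_0\big|+\big||x_{\rm true}|-M_1\big|.$$
Define
$$\tilde T_p(x_{\rm est},x_{\rm true})=\inf_M\|\mathcal C_M\|_{(p)}. \tag{8}$$
Then $\tilde T_1$ is exactly the distance $\tilde T$ of Theorem 1.

Suppose that one of the two measures has an atom of modulus $m$ at $t$, and that the other vanishes on $U=(t-\frac12,t+\frac12)$. Since $\kappa\ge c$ at distances of at least $1/2$, every plan satisfies
$$\mathcal C_M(U)\ge cm. \tag{9}$$

For $\Delta>2$ the intervals $J_\lambda=[\lambda-1,\lambda+1]$ are disjoint. The error of an individual line, in amplitude, magnitude and location, is
$$\operatorname{err}(\lambda)=|x_{\rm est}(J_\lambda)-x_\lambda|+\big|\nu(J_\lambda)-|x_\lambda|\big|+\int_{J_\lambda}\kappa(\cdot,\lambda)\,d\nu .$$

## V. WORST CASE ERROR BOUNDS FOR BASIS PURSUIT DENOISING

We collect the local moments used in [4], [8] into one measure.

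**Definition 3:** With $d(t)=\min(1,\operatorname{dist}(t,\Lambda))$, the *error measure* is
$$E=d^2\nu+\sum_\lambda e_\lambda\delta_\lambda,\qquad e_\lambda=|h(J_\lambda)|+\Big|\int_{J_\lambda}(t-\lambda)\,dh\Big|.$$

Outside the intervals $J_\lambda$ we have $|h|=E$. Inside them, Taylor's formula gives
$$\Big|\int_{J_\lambda}f\,dh\Big|\le\|f\|_{C^2(J_\lambda)}E(J_\lambda). \tag{10}$$
The next lemma is proved in the Appendix.

**Lemma 4:** Let $\Delta>2$ and $\gamma<1$, and let $x_{\rm est}$ be minimal.

1. $\|q\|_\infty\le\sec(\pi\gamma/2)$, and $|\operatorname{Re}(\bar q'q)|\le\pi\tan(\pi\gamma/2)$ on $\operatorname{supp}\nu$.
2. $\operatorname{err}(\lambda)\le CE(J_\lambda)$ and $\tilde T_p\le C\|E\|_{(p)}$, with $C=C(\gamma)$.
3. For $1<p<\infty$, $\|g\|_p\le C_p\|E\|_{(p)}$. Likewise, the function (2) has $L^p$ norm at most $C_p\||x|\|_{(p)}$ for every measure $x$.

### A. Bounding the transportation cost

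**Lemma 5 (Main Lemma):** Let $x_{\rm true}$ be supported on $\Lambda\subset\Omega$, and let $x_{\rm est}$ be any minimal measure.

a) If $\Delta>2.52$ and $\gamma<1$, there are $p_0\in(1,2)$ and $C$, depending only on $\Delta$ and $\gamma$, such that $\|E\|_{(p_0)}\le C\|g\|_{p_0}$.

b) For every $\eta\in(0,1)$ there are $\Delta_0$ and $C$, depending only on $\eta$, such that the conditions
$$\Delta\ge\Delta_0,\qquad p\ge2,\qquad p\,(\gamma+2/\Delta)\le1-\eta \tag{11}$$
imply $\|E\|_{(p)}\le Cp\|g\|_p$.

*Proof:* This is done in Appendices B–E. ∎

**Proposition 6:** If, in the setting of Lemma 4, $\|x_{\rm est}\|_1\le\|x_{\rm true}\|_1$, then
$$\|E\|_{(p)}\le CL^{1/p-1/P}\|E\|_{(P)},\qquad1\le p\le P.$$

*Proof:* The mass of $\nu$ outside the $J_\lambda$ is at most $\sum_\lambda(|x_\lambda|-\nu(J_\lambda))$. By Lemma 4,
$$\|E\|_{(1)}\le C\sum_\lambda E(J_\lambda)\le CL^{1-1/P}\|E\|_{(P)}.$$
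Hölder's inequality gives the intermediate exponents. ∎

We can now state the main result, a counterpart of (4) for the coherent Fourier dictionary.

**Theorem 7:** Let $\|w\|_2\le\epsilon$, and let $x_{\rm est}$ be any solution of (3).

a) For every $\gamma<1/2$ there are $\Delta_0$ and $C$, depending only on $\gamma$, such that $\Delta\ge\Delta_0$ implies
$$\tilde T_p(x_{\rm est},x_{\rm true})+\Big(\sum_\lambda\operatorname{err}(\lambda)^p\Big)^{1/p}\le CL^{1/p-1/2}\epsilon \tag{12}$$
for $1\le p\le2$. In particular, $\tilde T_2\le C\epsilon$ and $\sum_\lambda\operatorname{err}(\lambda)^2\le C\epsilon^2$.

b) For every $\Delta>2.52$ and $\gamma<1$, (12) holds for $1\le p\le p_0$, where $p_0>1$ and $C$ depend only on $\Delta$ and $\gamma$.

*Proof:* By (2) and (5), $\|g\|_2\le C\epsilon$. For a), apply Lemma 5b) with $p=2$ and $\eta=1/2-\gamma$, enlarging $\Delta_0$ to at least $4/\eta$. This gives $\|E\|_{(2)}\le C\epsilon$. Proposition 6 and Lemma 4 then give (12).

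For b), let $p_1=(1+p_0)/2$ and write $1/p_0=(1-\vartheta)/p_1+\vartheta/2$. By Lemma 5a), Hölder's inequality, Lemma 4 and Proposition 6,
$$\|E\|_{(p_0)}\le C\|g\|_{p_1}^{1-\vartheta}\|g\|_2^\vartheta\le C\big(L^{1/p_1-1/p_0}\|E\|_{(p_0)}\big)^{1-\vartheta}\epsilon^\vartheta.$$
Thus $\|E\|_{(p_0)}\le CL^{1/p_0-1/2}\epsilon$, and we conclude as before. ∎

The case $p=1$ is the bound $C\sqrt L\,\epsilon$, which is known in substance. The bound for any $p>1$ is new and, by Section III, does not follow from (5). The constants in a) are absolute for the circle and for all uniform grids with $K\ge3N$.

### B. Sharpness of the bounds

The order in (12) is attained. If all amplitudes equal $c\epsilon/\sqrt L$, then $w=-Ax_{\rm true}$ is admissible by Lemma 4. In that case $x_{\rm est}=0$, and (9) gives $\tilde T_p\ge cL^{1/p-1/2}\epsilon$.

The restrictions on the exponent are also genuine.

**Theorem 8:** Fix an integer $\Delta\ge3$ and $0\le\gamma<1$, and put
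$$\alpha=\gamma+2(1-\gamma)/\Delta.$$
For every large even $L$ there is an instance of (1), with separation $\Delta$, mesh $\gamma$ and $\|w\|_2=\epsilon\le C\sqrt L$, and a solution of (3) such that, for $1<p<\infty$,
$$\|g\|_p\le C_pL^{1/p},\qquad\tilde T_p\ge cL^\alpha\Big(\sum_{1\le l\le L/4}l^{-\alpha p}\Big)^{1/p}.$$
The constants may depend on $\Delta$ and $\gamma$. If $1/\gamma$ is an integer, $\Omega$ can be a uniform grid.

*Proof:* See Appendix F. ∎

Consequently, when $p\alpha\ge1$, neither $\|E\|_{(p)}\le C\|g\|_p$ nor (12) holds with a constant independent of $L$. We note three cases.

- The ratio $(\gamma+2/\Delta)/\alpha$ tends to $1$ as $\Delta\to\infty$, so (11) is asymptotically sharp. On the circle, the critical exponent is $(\frac12+o(1))\Delta$.
- The mesh condition $\gamma<1/2$ in Theorem 7a) cannot be relaxed, however large $\Delta$ is.
- On the circle, $\tilde T_2\le C\epsilon$ fails at $\Delta=4$, and at $\Delta=3$ one can have $\tilde T_2\ge cL^{1/6}\epsilon$. Thus $\ell_2$ robustness needs more separation than exact recovery does.

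## VI. ERROR BOUNDS FOR BASIS PURSUIT DENOISING WITH A CONFIDENCE LEVEL

For white noise, the exponents $p>2$ in the Main Lemma become useful. As in [1, Section VI], we take $\epsilon=\|w\|_2$.

**Theorem 9:** Assume (11). Let $w$ have independent circular complex Gaussian entries with mean zero and variance $\varsigma^2/N$, and let $\epsilon=\|w\|_2$. For $\varrho\in(0,1)$, with probability at least $1-\varrho$, every solution of (3) satisfies
$$\tilde T_p(x_{\rm est},x_{\rm true})+\max_\lambda\operatorname{err}(\lambda)\le C(\eta)\,p\,L^{1/p}\,\varsigma\sqrt{\frac{\log(2N/\varrho)}N}.$$

*Proof:* See Appendix G. ∎

On the circle we may take $p=(1-\eta)\Delta/2$. For fixed large $\Delta$, the factor $L$ in the per-line bound of [8] then becomes $L^{2/((1-\eta)\Delta)}$. If $\Delta\ge C(2+\log L)$, the choice $p=2+\log L$ reduces it to a logarithm.

**Remark 10:** The Main Lemma does not require $x_{\rm true}$ to be feasible. Under the conditions on $\Delta$ and $\gamma$ in Theorem 7a), it gives $\tilde T_2\le C(\epsilon+\|w\|_2)$ for every $\epsilon\ge0$, including $\epsilon=0$. It also applies to the penalized form of (3), whose solutions are minimal.

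**Remark 11:** We have not computed $C$, $p_0$ or $\Delta_0$, and the sharp coefficient of $1/\Delta$ in (11) comes from a compactness argument. The least separation that permits $p=2$ remains open. Unlike the proof of Theorem 1, our proofs are specific to the Fourier dictionary.

## VII. CONCLUSION

For separated lines and a sufficiently fine grid, basis pursuit denoising obeys the same $\ell_p$ bounds as under the restricted isometry property, once coefficient errors are replaced by local transportation costs. In particular, the worst case error of a line is a constant times the noise level, regardless of the number and strength of the other lines. The admissible exponents are determined asymptotically by $\gamma+2/\Delta$.

## VIII. APPENDIX

We use Bernstein's inequality freely, together with two classical results. A real trigonometric polynomial with frequencies in $[-\pi,\pi]$ satisfies [12]
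$$f'^2+\pi^2f^2\le\pi^2\|f\|_\infty^2. \tag{13}$$
The periodic conjugate function operator $H$ is bounded on $L^p$ for $1<p<\infty$, and its norm on real $L^p$ is $\cot(\pi/2p)$ for $p\ge2$ [13].

In Appendices B and C, constants depend only on a lower bound $\Delta_1>2.52$ for $\Delta$ and an upper bound less than $1$ for $\gamma$. In Appendices D and E we have $\Delta\ge4$ and $\gamma\le1/2$, so those constants are absolute.

### A. Proof of Lemma 4

1) Let $f=\operatorname{Re}(\bar uq)$ with $|u|=1$. By (13), $\arccos(f/\|f\|_\infty)$ is $\pi$-Lipschitz. Some point of $\Omega$ lies within $\gamma/2$ of a maximum of $|f|$, so $\|f\|_\infty\cos(\pi\gamma/2)\le1$. For the second claim, take $u=q(t)$ with $t\in\operatorname{supp}\nu$ and use (13) at $t$.

2) By (10), $|x_{\rm est}(J_\lambda)-x_\lambda|\le CE(J_\lambda)$. This also bounds $|x_\lambda|-\nu(J_\lambda)$ from above. Conversely, $|q(\lambda)|\le1$ gives
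$$\nu(J_\lambda)-|x_\lambda|\le\sigma(J_\lambda)\le CE(J_\lambda).$$
Moreover $\kappa(\cdot,\lambda)\le Cd^2$ on $J_\lambda$. To bound $\tilde T_p$, use the plan that moves $\nu|_{J_\lambda}$ to $\lambda$ for each $\lambda$.

3) Let $\psi$ be a Schwartz function whose Fourier transform is $1$ on $[-\pi,\pi]$. By (10) and Young's inequality, $\|\psi*h\|_p\le C\|E\|_{(p)}$. Since $g$ is a Fourier partial sum of $\psi*h$, the claim follows from the boundedness of $H$. The same proof applies to a general measure. ∎

### B. Conjugate functions

**Lemma 12:** There is $\omega<\pi$, depending only on $\Delta_1$, with the following property. For $2n$-periodic data with $|v_\lambda|,|v'_\lambda|\le1$, there are trigonometric polynomials $f_0,f_1$ with frequencies in $[-\omega,\omega]$ such that
$$f_0(\lambda)=f_1(\lambda)=v_\lambda,\quad f_1'(\lambda)=v_\lambda',\quad|f_0|\le1-cd^2,\quad|f_1|\le C.$$
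Their period may be a multiple of $2n$.

*Proof:* Put $\omega_1=2.52\pi/\Delta_1$ and $\omega_2=(\pi-\omega_1)/4$. Apply Theorem 2 on a circle whose length $T$ is a large multiple of $2n$, with $f_c=\lceil1.26T/\Delta_1\rceil$. By linearity we obtain polynomials $K_\lambda$, $\lambda\in\Lambda\cap[0,T)$, with frequencies of modulus at most $\omega_1+\omega_2$, such that $K_\lambda(\lambda')=\delta_{\lambda\lambda'}$ and $\sum|K_\lambda|\le1$.

Let $\psi$ be the $T$-periodic Fejér kernel of degree $\lfloor\omega_2T/2\pi\rfloor$, scaled so that $\psi(0)=1$. Then $0\le\psi(t-\lambda)\le1-cd(t)^2$, and we take $f_0=\sum v_\lambda K_\lambda\psi(\cdot-\lambda)$.

Let $\phi=1-\operatorname{Re}f_0$ for the data $v_\lambda\equiv1$. Then $cd^2\le\phi\le2$, and $\phi$ has double zeros on $\Lambda$. Take a Schwartz function $\psi_1$ with spectrum in $[-\omega_2,\omega_2]$ and $\psi_1(0)=1$, and set
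$$f_1(t)=\sum_{\lambda\in\Lambda}\big(c_\lambda+c_\lambda'(t-\lambda)\big)\frac{\phi(t)\psi_1(t-\lambda)}{(t-\lambda)^2},$$
where the sum runs over the real line. Each term vanishes to second order at the other nodes. Since $\phi''(\lambda)\ge2c$, bounded periodic coefficients match the data. We may take $\omega=\pi-\omega_2$. ∎

Write $z=s+ir$ with $r>0$. Let $P_r(t)=r/(\pi(r^2+t^2))$, and write $P_rf$ for $(P_r*f)(s)$. Since $|P_r^{(k)}|\le Cr^{-k}P_r$ for $k\le 2$, (10) gives $|P_r(fh)|\le C\|f\|_{C^2}P_rE$ for $r\ge1$.

Decompose
$$h-g=e^{i\pi t}k_1+e^{-i\pi t}\overline{k_2},$$
where $k_1,k_2$ are $n$-periodic distributions with strictly positive frequencies. Their holomorphic extensions to the upper half-plane satisfy
$$k_1+\overline{e^{2\pi iz}k_2}=P_r\big(e^{-i\pi t}(h-g)\big),\qquad k_2+\overline{e^{2\pi iz}k_1}=P_r\big(e^{-i\pi t}\overline{(h-g)}\big). \tag{14}$$
Hence $|k_1|+|k_2|\le CP_r(E+|g|)$ for $r\ge1$.

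Define $F$ off the real axis by setting $F=2ie^{i\pi z}k_1$ and $F^\#=2ie^{i\pi z}k_2$ in the upper half-plane. If $f$ has frequencies in $[-\pi,\pi]$, comparison of Fourier series gives
$$2i\,P_r\big(\bar f(h-g)\big)=(f^\#F)(z)-(f^\#F)(\bar z). \tag{15}$$
If the frequencies lie in $[-\omega,\omega]$, then $|f(s\pm ir)|\le e^{\omega r}\|f\|_\infty$. Therefore, for $r\ge1$,
$$|P_r(\bar fh)|\le C\|f\|_\infty\big(e^{-(\pi-\omega)r}P_rE+P_r|g|\big). \tag{16}$$

Now put
$$G=\frac{q^\#F+qF^\#}2,\qquad R=\frac{q^\#F-qF^\#}{2i},\qquad W=\frac{(q^\#)'F+q'F^\#}{2\pi}.$$
These functions are $n$-periodic and vanish at $i\infty$. By (15),
$$\operatorname{Im}G+i\operatorname{Im}R=P_r\big(\bar q(h-g)\big),\qquad\operatorname{Im}W=\pi^{-1}P_r\operatorname{Re}\big(\bar q'(h-g)\big). \tag{17}$$
The functions $u_1=e^{i\pi z}q^\#$ and $u_2=e^{i\pi z}q$ are bounded by $\|q\|_\infty$ in the upper half-plane, so $|u_j'|\le C/r$. Direct calculation gives
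$$G-iW=\pi^{-1}(u_1'k_1+u_2'k_2),\qquad|G-iW|\le Cr^{-1}(|k_1|+|k_2|). \tag{18}$$

**Lemma 13:** There is $r_0\ge1$ such that, for $r\ge r_0$, we have $|W|\le CP_r(E+|g|)$ and
$$|\operatorname{Im}W-P_r\beta|\le CP_r|g|,\qquad|\operatorname{Re}W-P_r\sigma|\le Cr^{-1}P_rE+CP_r|g|, \tag{19}$$
$$\min(P_r\sigma,\operatorname{Re}W)\ge cP_rE-CP_r|g|. \tag{20}$$

*Proof:* Only (20) remains to be shown. Choose $f_0$ in Lemma 12 with $f_0=q$ on $\Lambda$. Then
$$\sigma-\operatorname{Re}(\bar f_0h)=(1-\operatorname{Re}\bar f_0q)\nu\ge cd^2\nu.$$
Choose $f_1$ with unimodular data such that
$$\overline{f_1(\lambda)}\,h(J_\lambda)+\overline{f_1'(\lambda)}\int_{J_\lambda}(t-\lambda)\,dh=e_\lambda.$$
Expanding $P_r(s-t)\overline{f_1(t)}$ to first order at each $\lambda$ gives
$$P_rE\le|P_r(\bar f_1h)|+CP_r(d^2\nu)+Cr^{-1}P_rE.$$
Applying (16) to $f_0$ and $f_1$, we get $P_rE\le CP_r\sigma+Cr^{-1}P_rE+CP_r|g|$. For large $r$, this and (19) imply (20). ∎

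### C. Proof of Lemma 5a)

We take a power of a holomorphic function, as in the classical proofs of M. Riesz's theorem (see [13]). We may assume $E\ne0$.

Let $Z$ be the periodic holomorphic function with $\operatorname{Re}Z=P_r|g|$ and $Z(i\infty)$ real. For a large constant $C_1$, Lemma 13 shows that $Y=W+C_1Z$ satisfies
$$\operatorname{Re}Y\ge cP_r(E+|g|)>0,\qquad|Y|\le C\operatorname{Re}Y+C|Z|\qquad(r\ge r_0).$$
If $p_0-1>0$ is small enough, Young's inequality yields
$$\operatorname{Re}Y^{p_0}\ge|Y|^{p_0-1}\operatorname{Re}Y-\tfrac\pi2(p_0-1)|Y|^{p_0}\ge c|Y|^{p_0}-C|Z|^{p_0}. \tag{21}$$
Let $Y_0,Z_0$ be the restrictions to height $r_0$. The mean of $Y_0^{p_0}$ over a period is $Y(i\infty)^{p_0}=(C_1\|g\|_1/n)^{p_0}$. Integrating (21) therefore gives $\|Y_0\|_{p_0}\le C\|g\|_{p_0}$. Since $|Y_0|\ge cE(I_j)$ on $I_j$, part a) follows. ∎

We record a further consequence. Let $r_0\le r\le\Delta$ and $p\ge2$. Poisson integration of (21) gives
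$$\big(P_r|Y_0|^{p_0}\big)^{1/p_0}\le C\Theta,\qquad\Theta(s)=|Y(s+i(r+r_0))|+\big(P_r|Z_0|^{p_0}\big)^{1/p_0}.$$
Here $\|\Theta\|_p\le C\|P_rE\|_p+Cp\|g\|_p$. Since $|Y_0|\ge cE(J_\lambda)$ on $J_\lambda$, we have $E(J_\lambda)\le Cr^{1/p_0}\Theta(s)$ for $|s-\lambda|<r/2$. Integrating the $p$th power over these disjoint intervals gives
$$r^{1/p-1}\Big(\sum_\lambda E(J_\lambda)^p\Big)^{1/p}\le C\mathcal R,\qquad\mathcal R:=r^{1/p_0-1}\|P_rE\|_p+p\|g\|_p. \tag{22}$$

### D. A sharp estimate at one line

Fix a smooth function $0\le\chi\le1$, supported in $[-1,1]$ and equal to $1$ near $0$. Put $\chi_\lambda=\chi(\cdot-\lambda)$ and $b_\lambda=\int\chi_\lambda\,d\beta$. By (10), $|b_\lambda|\le CE(J_\lambda)$.

**Lemma 14:** For $\xi>0$ and $\rho\ge1$ there is $M$ such that, if $\Delta\ge M$ and $\gamma\le1/M$, then for all $p\ge2$,
$$\|(b_\lambda)\|_{\ell_p}\le\pi\|P_\rho\sigma\|_p+\xi\|E\|_{(p)}+M\|g\|_p.$$

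*Proof: Step 1: passage to a limit.* Let
$$\mathcal N_\lambda=\sup_{j\in\mathbb Z}E(I_j)(1+|j-\lambda|/\Delta)^{-3/4}.$$
Since $3p/4\ge3/2$, we have $\|(\mathcal N_\lambda)\|_{\ell_p}\le C\|E\|_{(p)}$. For $r\ge1$ we also have $\sum_\lambda P_r(\lambda-s)\le1/\pi+1/\Delta\le1$. Jensen's inequality then gives $\|(P_rf(\lambda))\|_{\ell_p}\le\|f\|_p$.

Fix $\rho'\ge\rho+1$ larger than a sufficiently large absolute multiple of $1/\xi$. As $P_{\rho'}=P_{\rho'-\rho}*P_\rho$ and $\xi$ is arbitrary, it suffices to prove that, for large $M$,
$$|b_\lambda|\le\pi|P_{\rho'}\sigma(\lambda)|+\xi\mathcal N_\lambda+M\,P_1|g|(\lambda). \tag{23}$$

Suppose that (23) fails along a sequence with $M\to\infty$. Translate $\lambda$ to $0$ and normalize $\mathcal N_\lambda=1$. Then $b_\lambda$ is bounded, so $P_1|g|(0)\to0$. Along a subsequence, $q$ converges locally uniformly to an entire function of exponential type at most $\pi$ with $|q|\le1$ on $\mathbb R$. Also $h$ converges to a distribution satisfying
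$$|\langle h,f\rangle|\le C\sum_j\|f\|_{C^2(I_j)}.$$

Along the sequence, $E(I_j)\le C(1+|j|)^{3/4}$, so the Poisson integrals converge as well. Thus (14), (17), (18), and (15) with $f=1$, hold in the limit with $g=0$. We keep the same symbols for the limits. By (14),
$$|k_1|+|k_2|\le C(1+r^{-4}),\qquad r>0. \tag{24}$$
The limit $b$ of $b_\lambda$ satisfies
$$|b|\ge\pi|P_{\rho'}\sigma(0)|+\xi. \tag{25}$$

*Step 2: structure of the limit.* Put $\varphi=1-qq^\#$. Before the limit, the following relations hold on $(-\Delta,\Delta)$:
$$th=qt\sigma,\qquad t\varphi\sigma=0,\qquad t^2\sigma\ge0,\qquad(\varphi-\varphi(0))\sigma\le0.$$
The last expression equals $-\varphi(0)\nu$, and $\varphi(0)\ge0$ because $0\in\Omega$. In the limit, these relations hold on $\mathbb R$, and $\varphi\ge0$ there. Away from $0$, therefore, $\sigma$ is a positive measure carried by the zeros of $\varphi$, all of which are multiple.

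At the origin, one of the following holds:

- (i) $\varphi(0)>0$, and $t\sigma=0$ near $0$;
- (ii) $\varphi=O(t^2)$, and the measure $t^2\sigma$ has no atom at $0$;
- (iii) $\varphi=O(t^4)$.

Indeed, if $\varphi(0)=0$, then $(\varphi/t^2)(t^2\sigma)$ is both nonnegative and nonpositive. An atom at $0$ then forces the nonnegative function $\varphi/t^2$ to vanish there.

In each case $t\beta=-t\varphi'\sigma/2\pi=0$. Moreover $t\bar qh$ is real. Hence $\beta=b\delta_0$, and $\operatorname{Im}(\bar qh)$ is a multiple of $\delta_0$. By (17), $zR$ is a real polynomial of degree at most one, and
$$W=D-\frac b{\pi z}$$
for a real constant $D$. By (18) and (24), $G=iD+O(1/r)$ for $r\ge1$. In particular $|P_r\sigma(0)-D|\le C/r$, with $C$ absolute. Positivity of $\sigma$ away from $0$ gives
$$\operatorname{Im}G(z)\ge-Cr/|z|^2\qquad(r\ge1), \tag{26}$$
so $D\ge0$. To contradict (25), it remains to prove that $|b|\le\pi D$.

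*Step 3: a quadratic identity.* Consider
$$\Pi=z^2(FF^\#-G^2-W^2)=z^2(\varphi FF^\#+R^2-W^2).$$
We claim that $\Pi$ is a polynomial of degree at most two that is nonnegative on $\mathbb R$.

If $\varphi\equiv0$, then $q$ has no zeros. It is thus a unimodular multiple of $e^{i\omega_0 z}$ with $\omega_0$ real and $|\omega_0|\le\pi$. In this case $W=(\omega_0/\pi)R$, and the claim follows.

Otherwise $h$ has discrete support. By (15), $F$ has the distributional jump $2ih$ across $\mathbb R$. Locally it therefore differs from the Cauchy transform $\pi^{-1}\langle h,(t-z)^{-1}\rangle$ by a holomorphic function [14, Section 3.1]. Its nonzero poles are simple and lie at zeros of $\varphi$. Its pole at $0$ has order at most $1,2,3$ in cases (i), (ii), (iii), respectively.

It follows that $z^2\varphi FF^\#$ is entire. By (24), it is bounded by $C|z|^2(1+|\operatorname{Im}z|^{-8})$. The sub-mean value inequality on unit discs, applied to the power $1/16$ of its modulus, shows that it is $O(1+|z|^2)$. Hence $\Pi$ is a polynomial of degree at most two. At a real point $t$ that is not a pole, apply (13) to $\operatorname{Re}(\overline{F(t)}q(\cdot))$; the inequality is inherited by the limit. This gives $G(t)^2+W(t)^2\le|F(t)|^2$, and the claim is proved.

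By (18) and (24), $\Pi(ir)=O(r)$ as $r\to\infty$. Being nonnegative, $\Pi$ is therefore a constant $\ell^2$, with $\ell\ge0$. Thus, for $r\ge1$,
$$(zG)^2+\zeta^2=O(|z|^2e^{-2\pi r}),\qquad\zeta^2:=(Dz-b/\pi)^2+\ell^2. \tag{27}$$

*Step 4: the case $D=0$.* Now $\zeta$ is a real constant. In each sector $\phi\le\arg z\le\pi-\phi$, (27) shows that $zG$ tends at infinity to one of the values $\pm i\zeta$. Applying (26) on both boundary rays gives $|\zeta|\cos\phi\le C\sin\phi$. Letting $\phi\to0$, we get $\zeta=0$, so $b=0$.

*Step 5: the case $D>0$.* Rescale so that $D=1$, and put $m=b/\pi$. The functions $S=\sin(\pi\zeta)/\zeta$ and $\cos\pi\zeta$ are entire in $z$ and real on $\mathbb R$. Define
$$V=(zS)^2G+zS\cos\pi\zeta=zS^2\,(zG+\zeta\cot\pi\zeta).$$
For large $r$, choose the branch $\zeta=z+O(1)$. Since $G=i+O(1/r)$, (27) gives $zG=i\zeta+O(|z|e^{-2\pi r})$. Also $\cot\pi\zeta=-i+O(e^{-2\pi r})$ and $S=O(e^{\pi r}/|z|)$. Hence $V$ is bounded for large $r$. Since $zS$ is bounded in horizontal strips, $V=O(1+r^{-4})$ in the whole upper half-plane.

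The distributional boundary value of $\operatorname{Im}V$ is $S^2t^2\sigma\ge0$. Convolution in $s$ with a nonnegative test function turns $\operatorname{Im}V$ into a bounded harmonic function with nonnegative boundary values. Therefore $\operatorname{Im}V\ge0$.

Suppose that $|m|>1$. Near a point where $\zeta^2=1$,
$$S\cos\pi\zeta\sim\tfrac\pi2(\zeta^2-1),\qquad S^2\sim\tfrac{\pi^2}4(\zeta^2-1)^2.$$
At a real point $t\ne0$, we have $(z-t)G(z)\to-\sigma(\{t\})/\pi$ nontangentially. There are three possibilities.

- If $\ell>1$, then $V$ has a simple zero at the interior point $m+i\sqrt{\ell^2-1}$.
- If $\ell=1$, then $V\sim\frac\pi2m(z-m)^2$ as $z\to m$ nontangentially.
- If $\ell<1$, let $t=m-\operatorname{sgn}(m)\sqrt{1-\ell^2}$. Then, as $r\to0$,
$$\frac{V(t+ir)}{ir}\to\pi t(t-m)-\pi t^2(t-m)^2\sigma(\{t\})<0.$$

Each possibility contradicts $\operatorname{Im}V\ge0$. Thus $|b|\le\pi D$. ∎

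### E. Proof of Lemma 5b)

Let $r_0\le r\le\Delta$ and $U=\|P_r\sigma\|_p$. By (20) and the form of $P_r$,
$$\|P_rE\|_p\le C(U+\|g\|_p),\qquad\|E\|_{(p)}\le Cr\|P_rE\|_p. \tag{28}$$
Since $W(i\infty)=0$, we have $\operatorname{Re}W=-H\operatorname{Im}W$ on horizontal lines. With $\mathcal R$ as in (22), (19) gives
$$U\le\|HP_r\beta\|_p+C\mathcal R. \tag{29}$$

Introduce the kernel
$$K(t)=\frac{\mathbf 1_{|t|\le\Delta}}{r+|t|}+\frac{\Delta\log(2\Delta/r)}{\Delta^2+t^2}.$$
The translates of the first term by $\Lambda$ have bounded overlap, and their $L^p$ norms are at most $Cr^{1/p-1}$. By Hölder's inequality, the translates of the second term define an operator from $\ell_p$ to $L^p$ of norm at most $C\Delta^{1/p-1}\log(2\Delta/r)\le Cr^{1/p-1}$. Hence (22) implies
$$\Big\|\sum_\lambda E(J_\lambda)K(\cdot-\lambda)\Big\|_p\le C\mathcal R. \tag{30}$$

Put
$$\nu_1=\Big(1-\sum\chi_\lambda\Big)\nu,\qquad\beta_1=\Big(1-\sum\chi_\lambda\Big)\beta,\qquad\beta_2=\sum_\lambda\frac{b_\lambda}\Delta\mathbf 1_{|t-\lambda|<\Delta/2}.$$
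We have $\nu_1=\sigma-\sum\chi_\lambda\sigma$ and $P_r\le CK$. Thus (10) and (30) give $\|P_r\nu_1\|_p\le U+C\mathcal R$. By Lemma 4, $|\beta_1|\le\tan(\pi\gamma/2)\nu_1$. Also $\|\beta_2\|_p=\Delta^{1/p-1}\|(b_\lambda)\|_{\ell_p}$.

The remainder $\beta-\beta_1-\beta_2$ is a sum over $\lambda$ of measures of total mass zero. On these, $HP_r$ acts by convolution with $Q_r(t)=t/(\pi(t^2+r^2))$. By (10),
$$|Q_r*(\chi_\lambda\beta)(s)-b_\lambda Q_r(s-\lambda)|\le\frac{CE(J_\lambda)}{r^2+(s-\lambda)^2}.$$
The average of $Q_r$ over $[t-\Delta/2,t+\Delta/2]$ is
$$\frac1{2\pi\Delta}\log\frac{(t+\Delta/2)^2+r^2}{(t-\Delta/2)^2+r^2},$$
which differs from $Q_r(t)$ by at most $CK(t)$. So (30) gives $\|HP_r(\beta-\beta_1-\beta_2)\|_p\le C\mathcal R$.

We have $\cot(\pi/2p)\le2p/\pi$. Since $p\gamma\le1$, convexity of the tangent gives $\cot(\pi/2p)\tan(\pi\gamma/2)\le p\gamma$. Therefore (29) becomes
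$$U\le p\gamma U+\frac B\pi\|(b_\lambda)\|_{\ell_p}+C\mathcal R,\qquad B=2p\Delta^{1/p-1}\le\frac{2p}\Delta+\frac4{\sqrt\Delta}. \tag{31}$$
The last inequality holds because $p(\Delta^{1/p}-1)$ decreases in $p$.

All constants so far are absolute. By (28) we can fix $r=r(\eta)$ so that the last term in (31) is at most $\eta U/4+Cp\|g\|_p$. There is then $C_2=C_2(\eta)\ge1$ such that
$$\|E\|_{(p)}+\|(b_\lambda)\|_{\ell_p}\le C_2(U+\|g\|_p). \tag{32}$$
Set $\xi=\eta/(8C_2)$, and require $\Delta_0\ge\max(r,16/\xi^2)$.

If $2p/\Delta\le\xi$, then $B\le2\xi$. By (32), the middle term in (31) is at most $\frac\eta4(U+\|g\|_p)$.

If $2p/\Delta>\xi$, then $\gamma\le1/p<2/(\xi\Delta)$. For sufficiently large $\Delta_0(\eta)$, Lemma 14 applies with $\rho=r$. Since $B\le2$, the middle term is then at most
$$(2p/\Delta+\xi+\xi C_2)U+C(\eta)\|g\|_p.$$

In both cases (11) yields $U\le(1-\eta/2)U+C(\eta)p\|g\|_p$. Together with (32), this proves the claim. ∎

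### F. Proof of Theorem 8

The construction is a periodic variant of Levinson's example for nonharmonic Fourier series, in which the integers are shifted towards the origin (see [15, Ch. 3]). We describe all complex measures by their lifts.

Let $n=(L+2)\Delta+1$. Let $\Omega$ be any closed set of mesh $\gamma$ that contains the points $j\pm\gamma/2$ and avoids the intervals $(j-\gamma/2,j+\gamma/2)$, $j\in\mathbb Z$. If $1/\gamma$ is an integer, the grid $\gamma(\mathbb Z+\frac12)$ qualifies. The polynomial $q=\cos(\pi t)/\cos(\pi\gamma/2)$ satisfies $|q|\le1$ on $\Omega$. Let $v$ be the corresponding vector, so that $\|v\|_2\le C\sqrt n$.

Put $s_0=\gamma/2$ if $\gamma>0$, and $s_0=1/n$ otherwise. For $|j|\le(n-1)/2$ define an increasing sequence by $t_0=\gamma/2$ and, for $j\ge1$,
$$t_j=-t_{-j}=\begin{cases}l\Delta+s_0,&j=l\Delta+1,\ 1\le l\le L/2,\\ j-\gamma/2,&\text{otherwise.}\end{cases}$$
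Let $\Lambda$ consist of the $L$ points $\pm(l\Delta+s_0)$. It has separation $\Delta$. Set
$$S(t)=\sin\pi t\prod_j\frac{\sin(\pi(t-t_j)/n)}{\sin(\pi(t-j)/n)},\qquad h_0=\pi\sum_{S(t)=0}\frac{\delta_t}{S'(t)}.$$

With $t_*=\gamma/2n$, the ratio $S(z)/\sin\pi(z-t_*)$ tends to $1$ as $\operatorname{Im}z\to\pm\infty$. For each low-pass frequency $\omega$, apply the residue theorem on a period strip to
$$e^{-i\omega z}\big(1/S(z)-1/\sin\pi(z-t_*)\big).$$
It shows that $h_0$ has the same low-pass part as $\sum_j(-1)^j\delta_{j+t_*}$, namely $2\cos\pi(t-t_*)$.

The sign of $S'(t_j)$ is $(-1)^j$, which equals $q(t_j)$ when $t_j\notin\Lambda$. Hence $x_{\rm est}:=h_0|_{\Lambda^c}$ satisfies (6).

Let $j=l\Delta-1$ with $1\le l\le L/4$. In $S'(t_j)$, the factor $\sin\pi t$ and the factors with $|k-j|\le3$ together contribute at most $C$. Every other factor has logarithm
$$(k-t_k)\frac\pi n\cot\frac{\pi(j-k)}n+O\big(\operatorname{dist}(j-k,n\mathbb Z)^{-2}\big).$$
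The sequence $k-t_k-\frac\alpha2\operatorname{sgn}k$ has bounded partial sums. Summation by parts and comparison with an integral give
$$\log|S'(t_j)|\le\frac\alpha2\sum_{k\ne j}\operatorname{sgn}(k)\frac\pi n\cot\frac{\pi(j-k)}n+C\le\alpha\log\tan\frac{\pi j}n+C.$$
Thus $x_{\rm est}$ has mass at least $c(L/l)^\alpha$ at $t_j$. These points are at distance at least $1$ from $\Lambda$. By (9), the asserted lower bound holds for every $x_{\rm true}$ supported on $\Lambda$.

It remains to choose the data. Let
$$x_{\rm true}=-h_0|_\Lambda+C_3\sum_\lambda\operatorname{sgn}q(\lambda)\,\delta_\lambda,\qquad u=A(x_{\rm est}-x_{\rm true}).$$
Lemma 4 gives $\|g\|_p\le C_pn^{1/p}$, and in particular $\|u\|_2^2\le Cn$. Over one period $\int q\,dh_0=O(n)$, while $|q(\lambda)|\ge1/2$. A large constant $C_3$ therefore ensures $\operatorname{Re}v^*u\le-n$. Put
$$\tau=\frac{\|u\|_2^2}{2|\operatorname{Re}v^*u|}\le C,\qquad y=Ax_{\rm est}+\tau v,\qquad\epsilon=\tau\|v\|_2.$$
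Then $\|w\|_2=\|u+\tau v\|_2=\epsilon\le C\sqrt L$. Every feasible $x$ satisfies
$$\|x\|_1\ge\operatorname{Re}v^*Ax\ge\operatorname{Re}v^*y-\epsilon\|v\|_2=\|x_{\rm est}\|_1,$$
so $x_{\rm est}$ solves (3). ∎

### G. Proof of Theorem 9

Put $\tau_0=\varsigma\sqrt{2\log(2N/\varrho)/N}$ and $\tau_1=C_4\tau_0$, where $C_4=C_4(\eta)\ge2$ is chosen below. Let $x_0$ be the part of $x_{\rm true}$ with $|x_\lambda|\le\tau_1$. This measure is deterministic.

Apply the Gaussian tail bound to $2n$ equispaced atoms and to the vectors $Ax_{\rm true}$ and $Ax_0$. A union bound and the argument for Lemma 4.1 show that, with probability at least $1-\varrho$,
$$\sup_\theta|a(\theta)^*w|\le\tau_0,\qquad|w^*Ax|\le\tau_0\|Ax\|_2\quad\text{for }x\in\{x_{\rm true},x_0\}.$$
We work on this event.

Let $u=A(x_{\rm est}-x_{\rm true})$. Feasibility gives $\|u\|_2^2\le2|w^*u|$, and Lemma 5b) gives $\|E\|_{(2)}\le C\|u\|_2$. By (10) and Proposition 6,
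$$\|u\|_2^2\le C\tau_0\|E\|_{(1)}\le C\tau_0\sqrt L\,\|u\|_2.$$
Hence $\|g\|_2\le C\sqrt L\,\tau_0$. It suffices to prove $\|g\|_\infty\le C\tau_0$. Indeed, we then have $\|g\|_p\le CL^{1/p}\tau_0$, and Lemmas 4 and 5 finish the proof.

If $x_{\rm est}=0$, then $\|u\|_2\le2\tau_0$, which is enough. Otherwise the optimality conditions for (3) give $u=w-\tau v$, with $\tau>0$ and $v$ as in (6). They apply because $A$ is onto and $\epsilon>0$ almost surely. Thus $\|g\|_\infty\le C(\tau_0+\tau)$, and we need only exclude $\tau>\tau_1$.

Suppose that $\tau>\tau_1$. The constants below do not depend on $C_4$. On $\operatorname{supp}\nu$ we have $|a(\theta)^*u|\ge\tau_1/2$, so $k:=\|u\|_2^2/\tau_1^2\ge1/4$. Since
$$\sum_j\sup_{I_j}|g|^2\le C(\|g\|_2^2+\|g'\|_2^2)\le C\|u\|_2^2,$$
the support of $\nu$ meets at most $Ck$ cells.

Let $\Lambda_1$ be the set of lines for which $J_\lambda$ meets $\operatorname{supp}\nu$ or $|x_\lambda|>\tau_1$. If $J_\lambda$ misses $\operatorname{supp}\nu$, then $E(J_\lambda)=|x_\lambda|$. The bound $\|E\|_{(2)}^2\le Ck\tau_1^2$ therefore gives $|\Lambda_1|\le Ck$. By Lemma 4 it also gives
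$$\|Ax_0\|_2^2\le C\big(\tau_1^2|\Lambda_1|+\|E\|_{(2)}^2\big)\le Ck\tau_1^2.$$

The set $X=\operatorname{supp}\nu\cup\bigcup_{\lambda\in\Lambda_1}J_\lambda$ meets at most $Ck$ cells, so $E(X)\le Ck\tau_1$. Finally,
$$x_{\rm est}-x_{\rm true}=(x_{\rm est}-x_{\rm true})|_X+x_0|_X-x_0.$$
Estimating the three terms separately gives
$$k\tau_1^2\le2|w^*u|\le C\tau_0\big(E(X)+\tau_1|\Lambda_1|+\|Ax_0\|_2\big)\le Ck\tau_0\tau_1.$$
This is impossible when $C_4$ is large enough. ∎
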